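# Look Ma, No Weak Predictor: A Short Proof of the Monotonic Feature Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can one monotonic feature replace every label in a training set? Downey and Etzioni showed that it can, provided that the feature is conditionally independent of the others and the target class is learnable with classification noise. Their proof extracts a weak predictor from the feature and then invokes the co-training theorem of Blum and Mitchell.

This paper gives a direct proof in three short calculations. Compare the feature's values on two random examples, and add uniform noise to the sign of the comparison. Cutting the result at a suitable point yields labels with exactly symmetric noise, and the same sign identifies a good hypothesis. The only outside result needed is Hoeffding's inequality. The co-training theorem follows as a special case.

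## 1 Introduction

How much machinery does it take to learn from a monotonic feature (MF)? An MF is a feature whose larger values make the positive class more likely, as repeated occurrences of "hockey" do for articles about hockey. The main theorem of Downey and Etzioni [6, Theorem 4] turns a noise-tolerant PAC learner into one that needs only an MF and unlabeled data.

The obstacle is asymmetry. Thresholding an MF produces labels that are wrong at one unknown rate on positive examples and at another on negative ones. A noise-tolerant learner is guaranteed to work only when the two rates agree. The known argument first finds a threshold and shows that it is useful [5, 6]. It then repairs the asymmetry, using a reduction inside the co-training theorem [4].

We need neither a useful threshold nor a repair. Once uniform noise is added to a bounded score, the probability of exceeding a cut is linear in the score's mean. A cut halfway between the two class means therefore makes the error rates equal.

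### 1.1 Contribution

The paper offers two things:

1. A self-contained proof of the MF theorem. It treats the noise-tolerant learner as a black box, preserves polynomial time, and has no case analysis.
2. Two short supplements on the theorem's scope. The learner need not be told how strong the MF is, and the assumption on the target inherited from co-training cannot be dropped.

Section 2 fixes the model. Section 3 gives the proof and compares it with earlier arguments, identifying the ideas taken from them. Section 4 concludes.

## 2 Formal Framework

An example has features $\mathbf{x}=(x_1,\dots,x_d)$ and a hidden label $y\in\{0,1\}$, given by a target in a concept class $\mathcal C$. Let $M$ be the set of monotonic features. We write $v$ for the value of one given MF and $z$ for the features outside $M$. The subclass $\mathcal C_{\neg M}$ consists of the concepts that depend only on $z$.

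The setting is as follows:

- The learner draws i.i.d. unlabeled examples $(v,z)$.
- *Conditional independence* holds: the features in $M$ are independent of $z$ given $y$. We use this only for $v$.
- The label is $y=f(z)$ almost surely, for some $f\in\mathcal C_{\neg M}$. This belongs to the co-training model on which [6] relies, and we return to it in Section 3.1.1.

The goal is a classifier $h$ with small error $\operatorname{err}(h)=P(h(z)\ne y)$.

**Definition 1** *An ordered feature $v$ with finite support is **monotonic** if it takes at least two values with positive probability and $q(r)=P(y=1\mid v=r)$ is strictly increasing on its support.*

Since $q$ is not constant, the class prior $p=P(y=1)$ lies strictly between 0 and 1. Next we recall the noise model of Angluin and Laird [1].

**Definition 2** *The class $\mathcal C_{\neg M}$ is **learnable with classification noise** if some algorithm $A$ has the following property. Given $\alpha,\delta,g\in(0,1)$, it reads $m=m(\alpha,\delta,g)$ examples and runs in time polynomial in $1/\alpha$, $1/\delta$ and $1/g$. If the examples $(z,\ell)$ are i.i.d. and $P(\ell\neq f(z)\mid z)$ is a constant $\eta$ with $1-2\eta\ge g$, then its output has error at most $\alpha$ with probability at least $1-\delta$.*

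Throughout, polynomials may also depend on the sizes of the examples and the target. By imposing time limits, we may assume that $A$ returns an efficiently evaluable classifier on every input.

## 3 Theory of Learning by Comparison

This section proves the theorem with an explicit algorithm and then relates the proof to earlier work. Running time is measured against the following quantity.

**Definition 3** *The **strength** of the MF is $\gamma=\frac12E|q(v)-q(v')|$, where $v'$ is an independent copy of $v$.*

Definition 1 guarantees that $\gamma>0$. We first give the learner a lower bound $g$ on $\gamma$, just as $A$ is given a bound on its noise rate. Theorem 5 removes this input.

To draw a *comparison* $(z,s)$, take two fresh unlabeled examples $(v,z)$ and $(v',z')$. Set $s=1$, $0$ or $-1$ according as $v>v'$, $v=v'$ or $v<v'$. The algorithm in Figure 1 sees the data only through comparisons.

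```
COMPARE(ε, δ, g)
  Let α = εg/3,  m = m(α, δ/2, g),  n = ⌈(2/α²) ln(4(m+1)/δ)⌉.
  1. Draw m comparisons (z, s). Give each the score s + u,
     with u independent and uniform on [-2, 2].
  2. For k = 0, ..., m: label the k highest-scoring z's 1 and
     the others 0, and run A(α, δ/2, g) on them to obtain h_k.
  3. Output the h_k with the largest average of s·h_k(z)
     over n fresh comparisons.
```

Figure 1: The algorithm COMPARE.¹ All runs of $A$ receive the examples in the order drawn and use the same random string, chosen independently of the data.

**Theorem 4 (Downey and Etzioni)** *In the setting of Section 2, suppose that $\mathcal C_{\neg M}$ is learnable with classification noise. Then one MF and unlabeled data suffice to PAC learn the target. Specifically, for $\epsilon,\delta\in(0,1)$ and $0<g\le\gamma$, COMPARE runs in time polynomial in $1/\epsilon$, $1/\delta$ and $1/g$, and its output has error at most $\epsilon$ with probability at least $1-\delta$.*

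**Proof.** *The mean of $s$ has the sign of the class.* Swapping the two examples negates $s$. Hence $E[s]=0$ and, by monotonicity,
$$E[sy]=E[s\,q(v)]=\tfrac12E\big[s\,(q(v)-q(v'))\big]=\gamma .$$
The class means $\mu_b=E[s\mid y=b]$ are therefore
$$\mu_1=\frac{\gamma}{p}\in[\gamma,1],\qquad \mu_0=-\frac{\gamma}{1-p}\in[-1,-\gamma]. \tag{1}$$
Conditional independence and $y=f(z)$ give $E[s\mid z]=\mu_{f(z)}$.

*One of the runs sees symmetric noise.* Let $\tau=(\mu_0+\mu_1)/2$, and let $\ell$ be the indicator of $s+u>\tau$. Since $|s-\tau|\le2$, we have $P(\ell=1\mid z,s)=\frac12+\frac{s-\tau}{4}$. Averaging over $s$ gives
$$P(\ell=1\mid z)=\frac12+\frac{\mu_{f(z)}-\tau}{4}=\frac12+(2f(z)-1)\,\frac{\mu_1-\mu_0}{8}. \tag{2}$$
Thus $\ell$ is $f(z)$ corrupted at a constant rate $\eta$, where $1-2\eta=\frac{\mu_1-\mu_0}{4}=\frac{\gamma}{4p(1-p)}\ge g$. If $K$ of the $m$ scores exceed $\tau$, then $h_K$ is exactly the output of $A$ on the i.i.d. sample $(z,\ell)$. So $\operatorname{err}(h_K)\le\alpha$ with probability at least $1-\delta/2$.

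*The winning hypothesis is accurate.* Let $R(h)=E[s\,h(z)]$, so that $\gamma-R(h)=E[\mu_{f(z)}(f(z)-h(z))]$. The integrand vanishes where $h=f$, and by (1) it lies in $[\gamma,1]$ elsewhere. Hence
$$\gamma\operatorname{err}(h)\;\le\;\gamma-R(h)\;\le\;\operatorname{err}(h). \tag{3}$$
Hoeffding's inequality [9] says that an average of $n$ i.i.d. variables in $[-1,1]$ misses its mean by more than $\alpha$ with probability at most $2e^{-n\alpha^2/2}$. So with probability at least $1-\delta/2$, all $m+1$ averages in Step 3 are within $\alpha$ of their means $R(h_k)$. When both good events occur, the output $h$ satisfies
$$R(h)\ge R(h_K)-2\alpha\ge\gamma-3\alpha,$$
and (3) gives $\operatorname{err}(h)\le3\alpha/\gamma\le\epsilon$. The running time is polynomial because $m$, $n$ and the running time of $A$ are. □

The next theorem shows that the identity of the MF is the only side information needed. The reason is that $R(h)\le\gamma$ for every $h$, so a large average in Step 3 certifies the bound $g$.

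**Theorem 5** *Under the same assumptions, there is a learner that is not given $g$ and that, with probability at least $1-\delta$, outputs a classifier of error at most $\epsilon$ in time polynomial in $1/\epsilon$, $1/\delta$ and $1/\gamma$.*

**Proof.** Run COMPARE$(\epsilon,\delta g,g)$ for $g=\frac12,\frac14,\dots$, and return the first output whose average in Step 3 is at least $2g$. The Hoeffding estimate holds whether or not $g\le\gamma$. So with probability at least $1-\delta$, the averages are within $\alpha$ of their means in every round, and $\operatorname{err}(h_K)\le\alpha$ in every round with $g\le\gamma$. Assume this event.

If a round returns $h$, then $\gamma\ge R(h)\ge2g-\alpha\ge g$, so the preceding proof gives $\operatorname{err}(h)\le\epsilon$. In a round with $g\le\gamma/3$, the average for $h_K$ is at least $\gamma-2\alpha\ge2g$. The procedure therefore stops while $g>\gamma/6$. □

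### 3.1 Relation to Other Approaches

The proof in [6] passes through a *weakly-useful* classifier. This is a binary function $b(v)$ with $P(b=1)\ge\epsilon_0$ and $P(y=1\mid b=1)\ge p+\epsilon_0$, for some $\epsilon_0>0$. Every such classifier satisfies
$$\epsilon_0^2\le\operatorname{Cov}(b(v),y)=\tfrac12E\big[(b(v)-b(v'))(q(v)-q(v'))\big]\le\gamma .$$
Our running time is thus polynomial in $1/\epsilon_0$ for the best such classifier, although we never construct one.

Moreover, a weakly-useful predictor on one view of the data is itself a two-valued MF. Taking it as $v$, and the other view as $z$, recovers Theorem 1 of Blum and Mitchell [4]. The proof above therefore covers the result that [6] cites as well as the step that [6] adds.

That two-stage route is the closest earlier proof, and the simplest one we know of. Table 1 compares it with ours.²

| Task | Route through [6] and [4] | This paper |
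|---|---|---|
| Obtain a signal | Choose a threshold from data, with a concentration bound, and prove it weakly useful | Compare two examples |
| Quantify the signal | Convert weak usefulness into a bound on the sum of two noise rates | Read the class means off (1) |
| Make the noise symmetric | Split on which rate is larger, solve for a flipping probability, and bound the new rate | Cut at the midpoint, as in (2) |
| Handle the unknown parameter | Try every number of flips, in both directions | Try every cut of one list |
| Select a hypothesis | Estimate two conditional error rates and express their sum in terms of the true ones | Estimate one mean and check a sign, as in (3) |

Table 1: The steps of the two proofs.

The plan of generating $m+1$ labelings and validating the resulting hypotheses is due to Blum and Mitchell. Like their statistic, $R$ ranks hypotheses by the sum of their two class-conditional errors. Menon et al. [13] study the robustness of this criterion to label noise. Ralaivola, Denis and Magnan [14] give another reduction from class-conditional to symmetric noise, and Liu and Wang [12] also balance noise rates by flipping labels.

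The nearest relative of (2) is the randomized labeling of Kearns and Wu [10]. They use estimates of two class-conditional probabilities to bring both noise rates below one half, and then appeal to [14]. In our proof the only unknown is a cut point, so one of the labelings is exactly right and no such appeal is needed.

The remaining ingredients are also classical. Linearizing a threshold with uniform noise is *dithering* [15]. The swap leading to (1) is the usual proof of Chebyshev's association inequality. Up to scale, $R(h)$ is Kendall's rank correlation [11] between $v$ and $h(z)$, the kind of objective maximized by Han's estimator [8]. Feng et al. [7] treat pairwise comparisons as noisy labels, under a different sampling model. Our contribution is to combine comparison with dithering, so that one automatically centered variable serves for both training and selection.

Other analyses of conditionally independent views give sample bounds and algorithms for particular classes [2], or statistical consistency [3]. Theorem 4 asks for something different: an efficient reduction to an arbitrary noise-tolerant learner.

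#### 3.1.1 The Assumption on the Target

The statement in [6] speaks of learning $\mathcal C$ and leaves the condition $y=f(z)$ implicit in its use of [4]. The following result, which the main proof does not need, explains why we made it explicit. For a single MF and a class closed under restriction, the condition fails only when the MF is the label itself. Admitting that case would make the theorem false.

**Theorem 6** *Let $v$ be the only MF, and let $\mathcal C$ be closed under fixing $v$ to a constant. Suppose that conditional independence holds and $y=c(v,z)$ for some $c\in\mathcal C$. Then either $y=f(z)$ almost surely for some $f\in\mathcal C_{\neg M}$, or $v$ has two values and $y$ indicates the larger one. In general, no learner using only unlabeled data succeeds in both cases.*

**Proof.** If $q$ takes only the values 0 and 1, strict monotonicity gives the second case. Otherwise choose $r$ with $0<q(r)<1$. For each $b\in\{0,1\}$, conditional independence gives
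$$P(c(r,z)=b\mid y=b)=P(c(r,z)=b\mid y=b,\ v=r)=1,$$
so $f=c(r,\cdot)$ gives the first case.

For the last claim, let $\mathcal C$ contain all functions of three bits $(v,z_1,z_2)$. The class $\mathcal C_{\neg M}$ is learnable with classification noise, by a majority vote at each of the four values of $z$. Let $z$ be uniform, and let $v$ be $z_1\oplus z_2$ flipped independently with probability $1/4$.

Consider the targets $y=z_1\oplus z_2$ and $y=v$. Under each, $v$ is the only MF and conditional independence holds. The unlabeled data have the same distribution in both cases, yet the targets disagree with probability $1/4$. No classifier has error below $1/8$ for both, so every learner misses that accuracy with probability at least $1/2$ on one of them. □

## 4 Conclusions

The monotonic feature theorem follows from three facts about the sign of a comparison. Its mean is positive on one class and negative on the other. After dithering, a cut at the midpoint of those means gives symmetric noise. Its correlation with a hypothesis bounds that hypothesis's error from both sides. Together with one application of Hoeffding's inequality, these facts replace both the weak-predictor construction and the co-training theorem.

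## Footnotes

¹ No real arithmetic is needed for the scores. Since $s$ is an integer, the ranking has the same distribution if we add a uniform element of $\{-2,-1,0,1\}$ to each $s$ and break ties by a uniformly random order.

² The description of the thresholding stage follows the proof sketch and footnote 4 of [6]. That paper defers the details to the thesis [5], which we have not consulted.
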